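# A short proof of the convergence rates and of minimum norm selection for a time-scaled gradient system with Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth convex function on a Hilbert space can be minimized by a first-order system that combines a time rescaling parameter with a Tikhonov term. For this system, Bagy, Chbani and Riahi obtained rates for the values, the gradients and the distance to the Tikhonov curve, together with strong convergence to the minimizer of least norm. We deduce their whole theorem from one linear differential inequality. The trajectory is compared with an arbitrary fixed point, which is chosen only after integration. Neither the Tikhonov curve nor the velocity is ever differentiated.

**Keywords:** convex optimization, time scaling, Tikhonov regularization, minimum norm solution.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $f:\mathcal H\to\mathbb R$ be convex and continuously differentiable. We assume that the problem

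$$\min\{f(x):x\in\mathcal H\}\tag{$\mathcal P$}$$

has a nonempty solution set $S$, and write $x^*$ for the element of $S$ of least norm. This note concerns the system

$$\dot x(t)+\beta(t)\nabla f(x(t))+c\,x(t)=0,\tag{1}$$

where, as in [6, Section 1], $c>0$ and $\beta(t)\to+\infty$. Its Tikhonov curve is

$$y(t):=\operatorname*{argmin}_{u\in\mathcal H}\Big\{f(u)+\frac{c}{2\beta(t)}\|u\|^2\Big\}.$$

A change of time turns (1) into steepest descent with a vanishing Tikhonov term,

$$\dot x(t)+\nabla f(x(t))+\varepsilon(t)x(t)=0.\tag{2}$$

The selection of $x^*$ by (2) was studied by Attouch and Cominetti [3]. Cominetti, Peypouquet and Sorin [8] proved strong convergence to $x^*$ whenever $\varepsilon(t)\to0$ and $\varepsilon\notin L^1$.

Attouch, Chbani and Riahi [2] obtained rates for (2). Their energy is the sum of the regularized optimality gap and a weighted squared distance to the Tikhonov curve. With an energy of the same kind, Bagy, Chbani and Riahi [6, Theorem 2] (see also the earlier version [5]) gave conditions on $\beta$ under which the trajectories of (1) satisfy

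$$x(t)\to x^*,\qquad f(x(t))-\min f=o\Big(\frac1{\beta(t)}\Big),\qquad \|\nabla f(x(t))\|^2=o\Big(\frac1{\beta(t)}\Big).$$

These energies are centered at the moving point $y(t)$. To differentiate them, one must know that $y$ is differentiable almost everywhere, bound $\dot y$, and compute the derivative of the regularized optimal value.

Boţ and Nguyen [7] follow another route, valid for monotone operators. They bound the trajectory, differentiate the squared velocity almost everywhere, and apply a nonlinear Gronwall lemma. They then return to the distance to $x^*$ for strong convergence, and reach rescaled systems by a change of time. In discrete time, Kassing, Weissmann and Döring [10] use the regularized optimality gap alone as an energy, still measured from the moving minimizer.

We prove the theorem of [6] by measuring the gap from a point $z$ that does not move. The resulting estimate holds for all $z$ and all large $t$ simultaneously, so we may substitute $z=y(t)$ and $z=x^*$ afterwards.

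The ingredients are classical. We use Polyak's inequality for strongly convex functions [11], and the weak compactness argument by which one usually proves that $y(t)\to x^*$ (see [1]). Leaving a comparison point free is familiar from proximal methods [9], and the distance to the fixed point $x^*$ is used in [7, 8]. Our contribution is the observation that a fixed comparison point yields every conclusion of the theorem, including the estimate on $x(t)-y(t)$.

Section 2 states and proves the theorem. Section 3 treats two families of parameters, and Section 4 examines the assumption $\beta(t)\to+\infty$. Section 5 compares the proofs and considers other penalization functions.

## 2 Convergence rates for the continuous system

The hypotheses are those of [6]. On the function $f$, we assume

$$(\mathbf H_f)\qquad f\text{ is convex and differentiable},\quad S\neq\emptyset,\quad \nabla f\text{ is }L\text{-Lipschitz for some }L>0.$$

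On the parameter $\beta$, which tends to $+\infty$, we assume that for some $\mu\in\,]0,c[$ and for $t>t_0$,

$$(\mathbf H_\beta)\qquad\begin{cases}(i)&\beta\text{ is positive and of class }\mathcal C^2,\text{ and }\dot\beta(t)\neq0,\\[2pt] (ii)&\dot\beta(t)/\beta(t)\le c-\mu,\\[4pt] (iii)&\displaystyle\limsup_{t\to+\infty}\frac{1+\frac{\dot\beta(t)}{(c-\mu)\beta(t)}}{\mu+\frac{\ddot\beta(t)}{\dot\beta(t)}-\frac{\dot\beta(t)}{\beta(t)}}<+\infty.\end{cases}$$

Set

$$h(t):=\frac{\dot\beta(t)}{\beta(t)},\qquad \psi_t(u):=\beta(t)\big(f(u)-\min f\big)+\frac c2\|u\|^2\ \ge 0.$$

Since $\dot\beta$ never vanishes and $\beta(t)\to+\infty$, we have $0<h\le c-\mu$. System (1) reads $\dot x(t)=-\nabla\psi_t(x(t))$, and $y(t)$ is the minimizer of $\psi_t$. As $\psi_t$ is $c$-strongly convex, for all $u,z\in\mathcal H$,

$$\psi_t(z)-\psi_t(u)\ \ge\ \langle\nabla\psi_t(u),z-u\rangle+\frac c2\|z-u\|^2\ \ge\ -\frac1{2c}\|\nabla\psi_t(u)\|^2.\tag{3}$$

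**Theorem 1** ([6, Theorem 2]). *Assume $(\mathbf H_f)$ and $(\mathbf H_\beta)$, and let $x:[t_0,+\infty[\,\to\mathcal H$ solve (1). Then, as $t\to+\infty$,*

$$f(x(t))-\min f=\mathcal O\Big(\frac1{\beta(t)}\Big),\tag{4}$$

$$\|x(t)-y(t)\|^2=\mathcal O\Big(e^{-\mu t}+\frac{\dot\beta(t)}{\beta(t)}\Big),\tag{5}$$

$$\|\nabla f(x(t))\|^2=\mathcal O\Big(\frac1{\beta(t)}\Big).\tag{6}$$

*If in addition $\dot\beta(t)/\beta(t)\to0$, then $x(t)\to x^*$ strongly, and (4) and (6) hold with $o$ in place of $\mathcal O$.*

**Proof.** *Step 1: the differential inequality.* Fix $z\in\mathcal H$ and consider the $\mathcal C^1$ function

$$G_z(t):=\psi_t(x(t))-\psi_t(z).$$

By the chain rule,

$$\dot G_z=\dot\beta\,\big(f(x)-f(z)\big)-\|\dot x\|^2=h\,G_z+\frac{ch}2\big(\|z\|^2-\|x\|^2\big)-\|\dot x\|^2 .$$

Taking $u=x(t)$ in (3) gives $G_z\le\frac1{2c}\|\dot x\|^2$. Since $0<c+h<2c$, it follows that $(c+h)G_z\le\|\dot x\|^2$, whatever the sign of $G_z$. Therefore

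$$\boxed{\ \dot G_z+c\,G_z\le\frac{ch}2\big(\|z\|^2-\|x\|^2\big).\ }\tag{7}$$

*Step 2: integration.* Put $k(t):=e^{\mu t}h(t)>0$. The denominator in $(\mathbf H_\beta)(iii)$ is $\dot k/k$. It is continuous, and it is nonzero for large $t$ because the quotient is defined. So $k$ is monotone on some interval $[t_1,+\infty[$, and

$$h(s)\le\big(k(t_1)+k(t)\big)e^{-\mu s}\qquad\text{for }t_1\le s\le t.$$

Drop the term $-\|x\|^2$ in (7), multiply by $e^{ct}$ and integrate. Since $G_z(t_1)\le\psi_{t_1}(x(t_1))$, we obtain, for all $z\in\mathcal H$ and all $t\ge t_1$,

$$G_z(t)\le\psi_{t_1}(x(t_1))\,e^{-c(t-t_1)}+\frac{c\|z\|^2}{2(c-\mu)}\big(k(t_1)e^{-\mu t}+h(t)\big).$$

Hence there is a constant $C$, independent of $z$ and $t$, such that

$$\psi_t(x(t))-\psi_t(z)\le\rho(t):=C\big(e^{-\mu t}+h(t)\big)\qquad\text{whenever }t\ge t_1,\ \|z\|\le\|x^*\|.\tag{8}$$

*Step 3: two choices of $z$.* We may take $z=y(t)$ in (8), because

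$$\frac c2\|y(t)\|^2\le\psi_t(y(t))\le\psi_t(x^*)=\frac c2\|x^*\|^2.$$

As $\nabla\psi_t(y(t))=0$, the first inequality in (3) then gives $\frac c2\|x(t)-y(t)\|^2\le\rho(t)$. This is (5).

With $z=x^*$, inequality (8) becomes

$$\beta(t)\big(f(x(t))-\min f\big)+\frac c2\|x(t)\|^2\le\frac c2\|x^*\|^2+\rho(t).\tag{9}$$

Since $\rho$ is bounded, this proves (4). Estimate (6) follows from the usual descent inequality for an $L$-Lipschitz gradient (see [4]):

$$\min f\le f\Big(u-\frac1L\nabla f(u)\Big)\le f(u)-\frac1{2L}\|\nabla f(u)\|^2\qquad(u\in\mathcal H).\tag{10}$$

*Step 4: strong convergence.* If $h(t)\to0$, then $\rho(t)\to0$, and (9) gives

$$\limsup_{t\to+\infty}\|x(t)\|\le\|x^*\|\qquad\text{and}\qquad f(x(t))\to\min f.$$

Both $f$ and the norm are weakly lower semicontinuous. Every weak cluster point of the bounded trajectory is thus a minimizer of norm at most $\|x^*\|$, and so equals $x^*$. Hence $x(t)\rightharpoonup x^*$, and

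$$\limsup_{t\to+\infty}\|x(t)-x^*\|^2=\limsup_{t\to+\infty}\|x(t)\|^2-\|x^*\|^2\le0.$$

Now that $\|x(t)\|\to\|x^*\|$, inequality (9) gives $\beta(t)(f(x(t))-\min f)\to0$, and (10) gives $\beta(t)\|\nabla f(x(t))\|^2\to0$. $\square$

Keeping the term dropped in Step 2 shows that the additional hypothesis of the theorem can be removed. The strong convergence in the next statement is also a consequence of [8].

**Proposition 2.** *The last assertion of Theorem 1 holds without the assumption $\dot\beta(t)/\beta(t)\to0$.*

**Proof.** By (9), the trajectory is bounded and $f(x(t))\to\min f$. Its weak cluster points lie in $S$, so $\liminf_{t\to+\infty}\|x(t)\|\ge\|x^*\|$.

Let $\delta>0$. Since $0<h<c$, inequality (7) gives $\dot G_{x^*}+cG_{x^*}\le c\delta$ for large $t$, whence $\limsup_{t\to+\infty} G_{x^*}(t)\le\delta$. Thus $\max\{G_{x^*}(t),0\}\to0$. Inequality (9) holds with this function in place of $\rho$, and Step 4 applies. $\square$

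## 3 Particular choices of $\beta(t)$

We consider the two families of [6, Section 3]. The conclusions are asymptotic, so $t_0$ may be increased freely. In both families $\dot h/h=\mathcal O(1/t)$, and the denominator $\mu+\dot h/h$ in $(\mathbf H_\beta)(iii)$ tends to $\mu$. It is therefore enough to check that $\lim h<c$, and to choose $0<\mu<c-\lim h$.

### 3.1 Case $\beta(t)=t^m\ln^pt$

Here $h(t)=\frac mt+\frac p{t\ln t}\to0$, and Theorem 1 gives the following.

**Corollary 3.** *Assume $(\mathbf H_f)$, and let $m,p\ge0$ with $(m,p)\ne(0,0)$. Every solution of (1) converges strongly to $x^*$, and*

$$f(x(t))-\min f=o\Big(\frac1{t^m\ln^pt}\Big),\qquad\|\nabla f(x(t))\|^2=o\Big(\frac1{t^m\ln^pt}\Big).$$

*Moreover, $\|x(t)-y(t)\|^2$ is $\mathcal O(1/t)$ if $m>0$, and $\mathcal O(1/(t\ln t))$ if $m=0$.*

### 3.2 Case $\beta(t)=t^me^{\gamma t^r}$

Here $h(t)=\frac mt+\gamma rt^{r-1}$ tends to $0$ if $r<1$, and to $\gamma$ if $r=1$. We apply Theorem 1 and Proposition 2.

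**Corollary 4.** *Assume $(\mathbf H_f)$. Let $m\ge0$, $\gamma>0$ and $0<r\le1$, with $\gamma<c$ if $r=1$. Every solution of (1) converges strongly to $x^*$, satisfies $\|x(t)-y(t)\|^2=\mathcal O(t^{r-1})$, and*

$$f(x(t))-\min f=o\big(t^{-m}e^{-\gamma t^r}\big),\qquad\|\nabla f(x(t))\|^2=o\big(t^{-m}e^{-\gamma t^r}\big).$$

For $r=1$, only $\mathcal O$-estimates are stated in [6].

## 4 Example on the role of the growth of $\beta(t)$

The assumption $\beta(t)\to+\infty$ appears in the introduction of [6] and is not repeated in $(\mathbf H_\beta)$. The last assertion of Theorem 1 fails without it.

**Example 1.** Let $\mathcal H=\mathbb R$, $f(u)=\frac12(u-1)^2$ and $\beta(t)=2-1/t$. Conditions $(i)$–$(iii)$ of $(\mathbf H_\beta)$ hold when $t_0$ is large. System (1) is $\dot x+(\beta+c)x=\beta$, so $x(t)\to2/(2+c)$, whereas $x^*=1$.

The three $\mathcal O$-estimates do not need this assumption. If $\dot\beta>0$, Steps 1–3 apply unchanged. If $\dot\beta<0$, the chain rule and (3) give, in place of (7),

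$$\dot G_z+cG_z\le\beta(t_1)\,|h|\,\big(f(z)-\min f\big)\qquad\text{on }[t_1,+\infty[.$$

For $z=x^*$ the right-hand side vanishes, so $G_{x^*}$ is bounded above, and (4) and (6) follow. Next, $\psi_t(y(t))\le\psi_t(0)$ implies $f(y(t))\le f(0)$. Integrating as in Step 2, with $|k|$ in place of $k$, and then taking $z=y(t)$ gives (5), in which $\dot\beta$ is now to be read as $|\dot\beta|$.

## 5 Discussion and conclusion

The proof differentiates one $\mathcal C^1$ function and integrates one linear inequality. Compared with [2, 6], it dispenses with the regularity of $y$, the bound on $\dot y$, the derivative of the optimal value, the tuning of a Young inequality, and the convergence $y(t)\to x^*$. The only fact used about $y(t)$ is that it minimizes $\psi_t$. Condition $(\mathbf H_\beta)(iii)$ serves only to make $e^{\mu t}h(t)$ eventually monotone.

Compared with the method of [7], the proof needs no preliminary bound on the trajectory, no derivative of $t\mapsto\nabla f(x(t))$, no nonlinear Gronwall lemma and no change of time. That method has advantages of its own: it covers operators that are not gradients, and it gives sharper estimates of the residual.

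Finally, [6, Section 5] asks about systems

$$\dot x(t)+\beta(t)\nabla f(x(t))+\nabla g(x(t))=0$$

with other penalization functions $g$. Our argument covers every $c$-strongly convex $g$ of class $\mathcal C^1$. Add a constant so that $g\ge0$, and put $\psi_t=\beta(t)(f-\min f)+g$. Let $y(t)$ minimize $\psi_t$, and let $x^*$ minimize $g$ over $S$. Then (7) becomes

$$\dot G_z+cG_z\le h\,\big(g(z)-g(x)\big),$$

and Steps 2 and 3 hold with $g$ in place of $\frac c2\|\cdot\|^2$. In Step 4 we get $\limsup g(x(t))\le g(x^*)$, hence $x(t)\rightharpoonup x^*$. The convergence is strong because

$$\frac c2\|x(t)-x^*\|^2\le g(x(t))-g(x^*)-\langle\nabla g(x^*),x(t)-x^*\rangle.$$

Theorem 1 therefore holds, with the same rates, for these hierarchical problems.
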